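# Full-Form Model-Free Adaptive Control for Stable Multivariable Systems: A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—Theorem 2 of F. Zhang (arXiv:2005.12472) asserts that full-form model-free adaptive control (MFAC) tracks a constant reference with bounded signals whenever the weight $\lambda$ is large. We show that the assumptions written out in that paper do not imply this, even for a stable, stably invertible linear plant with an exact parameter estimate. We then prove both conclusions, for the same algorithm and the same start from rest, under two corrected assumptions that must hold uniformly in $\lambda$. The equivalent-dynamic-linearization model (EDLM) must be exponentially stable, and its static gain must satisfy a positivity condition relative to the initial estimate. The proof is one short induction, which also gives a geometric rate and bounds the estimator. For linear plants with a nonsingular leading input matrix and an exact initial estimate, the corrected assumptions are necessary for tracking all constant references, apart from boundary cases.

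## I. INTRODUCTION

MFAC, developed by Hou and coworkers [1], [2], describes a nonlinear plant by a time-varying linear relation between increments. The coefficients are estimated online, and the control minimizes a one-step cost in which input changes carry a weight $\lambda$. Multivariable schemes are studied in [3]–[5].

Zhang [5] keeps the matrix inverse in the full-form control law. The main result, [5, Theorem 2], states that for a constant reference and all large $\lambda$, i) the tracking error tends to zero and ii) the input and output are bounded. Its proof uses block companion matrices, norms adapted to spectral radii and comparison sequences, over thirty numbered relations. In later notes [6], [7], Zhang questions this type of analysis, attributes step tracking to the integrator in the controller, and studies frozen-time poles and ramp errors.

For large $\lambda$ that integrator has low gain, and low-gain integral control is classical. It works for a stable plant whose static gain is suitably oriented, as shown by Davison [8] and Morari [9] for linear plants and by Desoer and Lin [10] for nonlinear ones. The closest result to ours is the discrete-time theorem of Simpson-Porco [11], which treats a fixed integral gain. The form of our assumptions, and the idea of comparing the output with its settled value, come from this literature. None of its theorems is used. The additional point here is that the adaptive estimate moves by only $O(1/\lambda)$ in total, so one induction can handle the plant, the controller and the estimator together.

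The contributions are the following.

1) Conclusions i) and ii) are proved for a plant starting at rest, under Assumptions S (stability) and G (static gain) below. No diagonal dominance, reset rule or prior bound on the estimates is required.

2) For linear plants with a nonsingular leading input matrix and an exact initial estimate, these assumptions are shown to be necessary up to boundary cases.

3) Two examples satisfy Assumptions 1–3 of [5] and violate both i) and ii).

**This note therefore proves a corrected theorem, not [5, Theorem 2] as printed.** The counterexamples need one qualification. Assumption 4 of [5] is only a pointer to two assumptions in the single-input paper [2], whose wording we have not been able to check. Section IV shows that the examples meet the additional hypotheses customary in MFAC, so the printed theorem fails under any of those readings.

Section II derives a static-gain form of the EDLM. Section III recalls the controller and states the results, Section IV gives the examples, and Section V concludes. Appendices A and B contain the whole convergence proof. Appendix C proves necessity.

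## II. EDLM AND ITS STATIC GAIN FOR MULTIVARIABLE NONLINEAR SYSTEMS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\Delta x(i)=x(i)-x(i-1)$. The plant is

$$y(i+1)=C\big(y(i),\dots,y(i-n_y),u(i),\dots,u(i-n_u)\big),\qquad u(i),y(i)\in\mathbb R^m. \tag{1}$$

As in [5, Theorem 1], it starts at rest:

$$\Delta u(i)=0\quad(i\le0),\qquad \Delta y(i)=0\quad(i\le1). \tag{2}$$

(In [5] the increments vanish for $i\le0$, and $\Delta y(1)=0$ follows from (3) below.) The reference $y^d$ is constant, and $e(i)=y^d-y(i)$.

Given pseudo orders $l_y,l_u\ge1$, let $L(i)$ be the column formed from $y(i),\dots,y(i-l_y+1),u(i),\dots,u(i-l_u+1)$. A *pseudo Jacobian matrix* (PJM) of a trajectory is a sequence $\Phi(i)=[\Phi_1(i),\dots,\Phi_{l_y+l_u}(i)]$, with $m\times m$ blocks, that satisfies the EDLM

$$\Delta y(i+1)=\Phi(i)\Delta L(i). \tag{3}$$

The assumptions written out in [5] are these.

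*Assumption 1:* $C$ is continuously differentiable.

*Assumption 2:* $|y(i+1)-y(j+1)|\le a|L(i)-L(j)|$ for all $i,j$.

*Assumption 3:* The blocks of the PJM are bounded, $\Phi_{l_y+1}(i)$ is nonsingular, and the signs of its entries do not depend on $i$.

Under Assumption 2 a PJM exists: take $\Delta y(i+1)\Delta L(i)^T/|\Delta L(i)|^2$, or zero when $\Delta L(i)=0$. It is not unique. Our convergence proof needs only one PJM satisfying Assumptions S and G, and makes no further use of Assumptions 1–3.

For $j\ge1$, define the impulse response of (3) by $H(i,j)=0$ for $i<j$ and

$$H(i,j)=\sum_{k=1}^{l_y}\Phi_k(i)H(i-k,j)+\Phi_{l_y+1+i-j}(i)\qquad(i\ge j), \tag{4}$$

where $\Phi_k=0$ for $k>l_y+l_u$.

*Assumption S:* There are $\gamma>0$ and $\sigma\in(0,1)$ such that $\|H(i,j)\|\le\gamma\sigma^{i-j}$ for $i\ge j\ge1$.

This is open-loop stability of the model (3). It lets us define the *static gain* $G$ and the *settled error* $w$:

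$$G(j)=\sum_{i\ge j}H(i,j),\qquad w(1)=e(1),\qquad w(i+1)=w(i)-G(i)\Delta u(i). \tag{5}$$

Thus $w$ counts the entire eventual effect of an input increment as soon as it is applied. Both $G$ and $w$ are used only in the analysis.

*Theorem 1:* Suppose that (2), (3) and Assumption S hold, and put $b=\gamma/(1-\sigma)$. Then, for $i\ge1$, we have $\|G(i)\|\le b$ and

$$|\Delta y(i)|+|e(i)-w(i)|\le b\sum_{j=1}^{i-1}\sigma^{i-1-j}|\Delta u(j)|. \tag{6}$$

*Proof:* See Appendix A.

## III. THE MFAC SCHEME AND ITS STABILITY ANALYSIS

### A. Controller and Estimator

Fix positive parameters $\lambda,\mu,\eta,\rho_1,\dots,\rho_{l_y+l_u}$ and an initial estimate $\hat\Phi(1)$. Abbreviate $\hat B(i)=\hat\Phi_{l_y+1}(i)$. The scheme of [5] consists of the estimator

$$\hat\Phi(i)=\hat\Phi(i-1)+\eta\,\frac{\big[\Delta y(i)-\hat\Phi(i-1)\Delta L(i-1)\big]\Delta L(i-1)^T}{\mu+|\Delta L(i-1)|^2}\qquad(i\ge2) \tag{7}$$

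and, for $i\ge1$, the control law

$$\begin{aligned}\Delta u(i)=\big[\lambda I+\hat B(i)^T\hat B(i)\big]^{-1}\hat B(i)^T\Big[&\rho_{l_y+1}e(i)-\sum_{k=1}^{l_y}\rho_k\hat\Phi_k(i)\Delta y(i-k+1)\\&-\sum_{k=2}^{l_u}\rho_{l_y+k}\hat\Phi_{l_y+k}(i)\Delta u(i-k+1)\Big].\end{aligned} \tag{8}$$

The closed-loop trajectory is defined for all time, because $\lambda,\mu>0$.

*Remark 1:* The estimator is displayed in [5] with $\eta=1$. The input increments in the last sum are printed there with an extra delay of $l_y$ steps, apparently a misprint. All our arguments apply with either indexing.

### B. Stability Analysis

Put $K=\rho_{l_y+1}\hat B(1)^T$.

*Assumption G:* There are a symmetric positive definite matrix $P$ and a number $c>0$ such that

$$x^TPG(j)Kx\ge2c\,x^TPx\qquad(x\in\mathbb R^m,\ j\ge1). \tag{9}$$

Assumption 3 places a sign condition on the first term $H(j,j)=\Phi_{l_y+1}(j)$ of the impulse response. Assumption G places one on its sum.

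*Theorem 2:* Let the plant (1) start at rest and be controlled by (7)–(8). Fix the rest state, $y^d$, $\hat\Phi(1)$ and all parameters except $\lambda$. Suppose that for every sufficiently large $\lambda$ the trajectory has a PJM satisfying Assumptions S and G, with $\gamma,\sigma,P,c$ independent of $\lambda$. Then there are $\lambda_{\min}>c$ and $N$, depending on these fixed data, such that for all $\lambda>\lambda_{\min}$ and $i\ge1$:

i) $|y(i)-y^d|\le N(1-c/\lambda)^i$, so the tracking error tends to zero;

ii) $\sum_{j\ge1}|\Delta u(j)|\le N$, and $u$ and $y$ are bounded and convergent;

iii) $\|\hat\Phi(i)-\hat\Phi(1)\|\le N/\lambda$.

*Proof:* See Appendix B.

The hypotheses can often be checked without knowing the trajectory. For a linear plant

$$y(i+1)=\Phi L(i), \tag{10}$$

we take the constant matrix $\Phi$ as the PJM. The transfer matrix in the delay variable $\zeta$ is

$$T(\zeta)=\Big(I-\sum_{k=1}^{l_y}\Phi_k\zeta^k\Big)^{-1}\sum_{k=1}^{l_u}\Phi_{l_y+k}\zeta^k .$$

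*Corollary 1:* For a plant starting at rest, the conclusions of Theorem 2 hold for each constant reference in either of the following cases.

a) The plant is (10), $T$ has no pole in $|\zeta|\le1$, and all eigenvalues of $T(1)K$ have positive real part.

b) There are constants $a_k,c_0$ such that every trajectory has a PJM with $\|\Phi_k(i)\|\le a_k$ and $x^T\Phi_{l_y+1}(i)Kx\ge c_0|x|^2$ for all $i,x$, where

$$\alpha:=\sum_{k=1}^{l_y}a_k<1,\qquad r:=\frac{\alpha a_{l_y+1}+\sum_{k=2}^{l_u}a_{l_y+k}}{1-\alpha},\qquad c_0>r\|K\|.$$

*Proof:* a) By (4), $H(j+n,j)$ is the coefficient of $\zeta^{n+1}$ in $T$. It therefore decays geometrically, and $G(j)=T(1)$. Lyapunov's theorem gives a positive definite $P$ with $PT(1)K+(T(1)K)^TP=I$, which implies (9).

b) By induction in (4), $\|H(j+n,j)\|$ is at most the coefficient of $\zeta^n$ in

$$h(\zeta)=\frac{\sum_{k=1}^{l_u}a_{l_y+k}\zeta^{k-1}}{1-\sum_{k=1}^{l_y}a_k\zeta^k}.$$

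Since $\alpha<1$, this function has no pole in $|\zeta|\le1$, and Assumption S follows. Also $\|G(j)-\Phi_{l_y+1}(j)\|\le h(1)-h(0)=r$. Hence (9) holds with $P=I$ and $2c=c_0-r\|K\|$. ∎

If $y(i+1)=C(L(i))$ with $C$ continuously differentiable, the average of the Jacobian of $C$ over the segment from $L(i-1)$ to $L(i)$ is a PJM. It is then enough to check the bounds in b) on the Jacobian.

Case a) has the following converse.

*Theorem 3:* Let the plant (10), with $\Phi_{l_y+1}$ nonsingular, start at rest at the origin. Let it be controlled by (7)–(8) with $\hat\Phi(1)=\Phi$. Suppose that, for each coordinate unit vector taken as $y^d$, the signals $u$ and $y$ are bounded for all sufficiently large $\lambda$. Then:

a) $T$ has no pole in $|\zeta|<1$;

b) if $1$ is not a pole of $T$, no eigenvalue of $T(1)K$ has negative real part.

*Proof:* See Appendix C.

In this class, a case is left undecided only if $T$ has a pole on the unit circle or $T(1)K$ has an eigenvalue on the imaginary axis.

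## IV. EXAMPLES

In Examples 1 and 2 the plant has the form (10), with $n_y=l_y$ and $n_u=l_u$ in (1). It starts at the origin, and $\hat\Phi(1)=\Phi$. The prediction error in (7) is then always zero, so $\hat\Phi(i)\equiv\Phi$.

Both examples satisfy Assumptions 1–3. They also have the following properties, which cover the customary additional hypotheses.

- The leading input block is the identity. It is known, diagonally dominant and bounded away from singularity.
- The estimate is bounded and has the correct signs. Resetting it to its initial value changes nothing.
- The input is a finite linear combination of shifted outputs. Thus the plant is minimum phase, and every bounded reference is produced by a bounded input.

*Example 1 (Assumption S cannot be omitted):* Take any $m\ge1$, $l_y=l_u=1$, $\rho_1,\rho_2\in(0,1]$, and

$$y(i+1)=2y(i)+u(i).$$

Let $\lambda>1$. Put $\kappa=1/(1+\lambda)$ and $d=2(1-\kappa\rho_1)>1$. The law (8) reads $\Delta u(i)=\kappa[\rho_2e(i)-2\rho_1\Delta y(i)]$, so

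$$\Delta y(i+1)=d\,\Delta y(i)+\kappa\rho_2e(i). \tag{11}$$

As $\Delta y=-\Delta e$, the error obeys a second-order recurrence with $e(0)=e(1)=y^d$ and characteristic polynomial

$$\chi(z)=(z-1)(z-d)+\kappa\rho_2z.$$

Nonreal roots have modulus $\sqrt d>1$. Real roots have positive sum and product, and $\chi>0$ on $(0,1]$, so they exceed $1$. Hence $y$ is unbounded for **every** $\lambda>1$ and every $y^d\ne0$.

This example locates an error in [5]. Its inequality (27) would make the homogeneous recursion for the increments a contraction in an induced norm. By (11), that recursion has the eigenvalue $d>1$. The spectral-radius lemma used in [5] provides a separate norm for each matrix, whereas (27) requires a common one.

*Example 2 (Assumption G cannot be omitted):* Take $m=2$, $l_y=1$, $l_u=3$, any positive step factors, and

$$\begin{aligned}y_1(i+1)&=u_1(i)+2u_2(i-1)-4u_1(i-2),\\ y_2(i+1)&=u_2(i)-2u_1(i-1).\end{aligned}$$

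Here

$$T(\zeta)=\zeta\begin{bmatrix}1-4\zeta^2&2\zeta\\-2\zeta&1\end{bmatrix},\qquad T(1)K=\rho_2\begin{bmatrix}-3&2\\-2&1\end{bmatrix}.$$

The impulse response is finite, so Assumption S holds. Since $\det(T(\zeta)/\zeta)=1$, the inverse also has a finite impulse response.

However, $T(1)K$ has the double eigenvalue $-\rho_2$. By Theorem 3, there are a unit reference and arbitrarily large $\lambda$ for which $(u,y)$ is unbounded. Since $u$ is bounded exactly when $y$ is, both are unbounded.

Replacing $u$ in the plant by $\theta Qu$, with $\theta>0$ and $Q$ orthogonal, only multiplies $T(1)K$ by $\theta^2$. The failure thus persists with an arbitrarily small Lipschitz constant $a$, and with no zero entries in the leading block.

*Example 3 (a nonlinear plant covered by Theorem 2):* Take $l_y=l_u=1$ and

$$y(i+1)=\tfrac13\sin y(i)+Bu(i),\qquad B=\begin{bmatrix}1&1\\-1&1\end{bmatrix},$$

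with the sine applied componentwise. The matrix $B$ is not strictly diagonally dominant. Let $\hat B(1)=B$, and let $\hat\Phi_1(1)$ be arbitrary. Corollary 1 b) applies with $\alpha=1/3$, $a_2=\sqrt2$ and $c_0=2\rho_2>\rho_2=r\|K\|$. As the inequality is strict, it also applies whenever $\hat B(1)$ is close enough to $B$.

## V. CONCLUSION

A large weight $\lambda$ and Assumptions 1–3 do not ensure that full-form MFAC is stable. For a plant starting at rest under Assumptions S and G, the scheme behaves like the fixed integrator $\Delta u=Ke/\lambda$, and one induction gives geometric tracking and bounded signals. The threshold obtained for $\lambda$ depends on the reference. We make no claim about starts away from rest or about the boundary cases left by Theorem 3.

## APPENDIX A

*Proof of Theorem 1:* Summing a geometric series gives $\|G(i)\|\le b$. By (2)–(4) and induction on $i$,

$$\Delta y(i)=\sum_{j=1}^{i-1}H(i-1,j)\Delta u(j).$$

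Summing this over time and comparing with (5), we get

$$e(i)-w(i)=\sum_{j=1}^{i-1}\Big[G(j)-\sum_{k=j}^{i-1}H(k,j)\Big]\Delta u(j)=\sum_{j=1}^{i-1}\sum_{k\ge i}H(k,j)\Delta u(j).$$

Now (6) follows from $\sum_{k\ge i-1}\|H(k,j)\|\le b\sigma^{i-1-j}$. ∎

## APPENDIX B

*Proof of Theorem 2:* Write $|x|_P=(x^TPx)^{1/2}$ and set

$$\varepsilon=1/\lambda,\qquad q=1-c\varepsilon,\qquad E=1+|e(1)|_P,\qquad M=1+\max_{|x|_P\le E}|Kx|.$$

Take $\varepsilon\le1$ so small that $q\ge(1+\sigma)/2$. The constants in $O(\cdot)$ depend only on the fixed data of the theorem, and never on $\varepsilon$ or a time index. Since $q\ge1/2$, a bounded shift in the exponent of $q$ changes only these constants.

We show by induction on $n\ge1$ that, for small $\varepsilon$,

$$|w(n)|_P\le Eq^{n-1},\qquad |\Delta u(j)|\le M\varepsilon q^{j-1}\quad(1\le j<n). \tag{12}$$

This is clear for $n=1$. Assume it for $n$.

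*The plant follows closely.* We have $\sum_{j=1}^{i-1}\sigma^{i-1-j}q^{j-1}\le q^{i-1}/(q-\sigma)$, and $q-\sigma\ge(1-\sigma)/2$. So (6), (12) and (2) give

$$\Delta y(i),\quad e(i)-w(i),\quad \Delta L(i-1)\ =\ O(\varepsilon q^i)\qquad(1\le i\le n). \tag{13}$$

*The estimate hardly moves.* Let $\delta(i)=\|\hat\Phi(i)-\hat\Phi(1)\|$. The numerator in (7) is quadratic in the increments, the denominator is at least $\mu$, and $\|\hat\Phi(i-1)\|=O(1+\delta(i-1))$. Hence (13) gives

$$1+\delta(i)\le\big(1+\delta(i-1)\big)\big(1+O(\varepsilon^2q^{2i})\big)\qquad(2\le i\le n).$$

Since $\sum_i\varepsilon^2q^{2i}\le\varepsilon^2/(1-q)=\varepsilon/c$, it follows that

$$\delta(n)\le\exp(O(\varepsilon))-1=O(\varepsilon). \tag{14}$$

*The controller is nearly an integrator.* By (14), the matrix multiplying the last bracket of (8) at time $n$ is $\varepsilon\hat B(1)^T+O(\varepsilon^2)$. By (12)–(14), that bracket is $\rho_{l_y+1}w(n)+O(\varepsilon q^n)$, and $w(n)=O(q^n)$. Therefore

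$$\Delta u(n)=\varepsilon Kw(n)+O(\varepsilon^2q^n). \tag{15}$$

*The settled error contracts.* Expanding the square and using (9) and $\|G(n)\|\le b$, we obtain

$$|x-\varepsilon G(n)Kx|_P^2\le\big(1-4c\varepsilon+O(\varepsilon^2)\big)|x|_P^2 .$$

Apply this to $x=w(n)$ and use $\sqrt{1+t}\le1+t/2$. With (5) and (15), we find

$$|w(n+1)|_P\le\big(1-2c\varepsilon+O(\varepsilon^2)\big)Eq^{n-1},\qquad |\Delta u(n)|\le\big(M-1+O(\varepsilon)\big)\varepsilon q^{n-1}.$$

For $\varepsilon$ below a threshold independent of $n$, these bounds are at most $Eq^n$ and $M\varepsilon q^{n-1}$. This proves (12) for $n+1$.

Thus (12)–(14) hold for all $n$. Relations (12) and (13) give $e(i)=O(q^i)$, which is i). Next, $\sum_j|\Delta u(j)|\le M\varepsilon/(1-q)=M/c$, which together with i) gives ii). Finally, iii) is (14). ∎

## APPENDIX C

*Proof of Theorem 3:* The prediction error in (7) vanishes, so $\hat\Phi(i)\equiv\Phi$. The matrix $K=\rho_{l_y+1}\Phi_{l_y+1}^T$ is nonsingular.

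Let $U_\lambda(\zeta)$ and $Y_\lambda(\zeta)$ be the $m\times m$ matrices whose columns are $\sum_{i\ge1}u(i)\zeta^i$ and $\sum_{i\ge1}y(i)\zeta^i$ for the $m$ unit references. For large $\lambda$ they are analytic in $|\zeta|<1$, because their coefficients are bounded. By (10), $Y_\lambda=TU_\lambda$.

Multiply (8) by $\lambda I+\Phi_{l_y+1}^T\Phi_{l_y+1}$ and pass to generating functions. This gives

$$(1-\zeta)(\lambda I+R)U_\lambda+\big(K+(1-\zeta)S\big)Y_\lambda=\frac{\zeta}{1-\zeta}K,$$

where $R$ and $S$ are polynomial matrices independent of $\lambda$. With $F=KT+(1-\zeta)(R+ST)$, this becomes

$$\big[\lambda(1-\zeta)I+F(\zeta)\big]U_\lambda(\zeta)=\frac{\zeta}{1-\zeta}K. \tag{16}$$

a) Suppose that $\zeta_0$ is a pole of $T$ in the open unit disc. Then $\zeta_0\ne0$, since $T(0)=0$. Choose a small closed disc about $\zeta_0$, inside the open unit disc and containing no other pole. On its boundary, (16) shows that

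$$\lambda Y_\lambda\longrightarrow\frac{\zeta}{(1-\zeta)^2}\,T(\zeta)K$$

uniformly as $\lambda\to\infty$. The Laurent coefficients of negative index at $\zeta_0$ vanish for $\lambda Y_\lambda$, and hence for the limit. As $K$ is nonsingular and $\zeta_0\neq0$, the matrix $T$ has no pole at $\zeta_0$, a contradiction.

b) By a), $F$ is analytic in the open unit disc. The right side of (16) is nonsingular for $0<|\zeta|<1$, so the bracket on the left is nonsingular there too.

Substitute $\zeta=1-s/\lambda$. Since $T$ is analytic at $1$, the determinant of the bracket tends to $\det(sI+KT(1))$, locally uniformly in $s$. The matrices $KT(1)$ and $T(1)K$ are similar. If they had an eigenvalue $-s_0$ with $\operatorname{Re}s_0>0$, Rouché's theorem would give zeros $s_\lambda\to s_0$ of that determinant. But $0<|1-s_\lambda/\lambda|<1$ for large $\lambda$, a contradiction. ∎
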